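\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\h}{\mathbf h}
\newcommand{\g}{\mathbf g}
\newcommand{\E}{\mathbb E}
\newcommand{\hmin}{h_{\min}}
\newcommand{\Crit}{\mathrm{Crit}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Selecting the whole bandwidth sequence]{Selecting the Whole Bandwidth Sequence of the Wolverton-Wagner Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n$ independent observations with a common bounded density, the Lacour-Massart-Rivoirard criterion is minimized over all nonincreasing bandwidth sequences of the Wolverton-Wagner estimator. An oracle inequality with leading constant $1+\varepsilon$ and remainder of order $\log^2(n)/n$ is proved for this $n$-dimensional class. The same estimator competes with non-monotone sequences, even when they are chosen with knowledge of the sample and of the density. The additional cost is of order $V/n$, where $V$ is the total variation of the log-bandwidths. A lower bound shows that no estimator can improve on this order, whatever the leading constant.
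\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X_1,\dots,X_n$ be independent real random variables with a common bounded density $f$. Given a kernel $K$ and a vector $\h=(h_1,\dots,h_n)$ of bandwidths, the estimator of Wolverton and Wagner \cite{WW} (WW) and its loss are
\[
\widehat f_{n,\h}(x):=\frac1n\sum_{k=1}^n\frac1{h_k}K\left(\frac{X_k-x}{h_k}\right)
\quad\text{and}\quad
\ell(\h):=\|\widehat f_{n,\h}-f\|_2^2 .
\]
The sequence $\h$ is usually decreasing, and constant sequences give the Parzen-Rosenblatt estimator. The efficiency of such recursive estimators for smooth densities is studied in Hall and Patil \cite{HP} and Mokkadem {\it et al.} \cite{MPS}.

The data-driven choice of a single bandwidth is well understood. Hall \cite{Hall} and Stone \cite{Stone} proved the asymptotic optimality of cross-validation. Non-asymptotic results for finite collections are due to Goldenshluger and Lepski \cite{GL}, Lerasle {\it et al.} \cite{LMRB}, and Lacour, Massart and Rivoirard \cite{LMR} (LMR). Dalelane \cite{Dal} and Rigollet and Tsybakov \cite{RT} obtained bounds which involve the best risk in large classes of kernels. These are relevant to the risk $\E\ell(\h)$ of a deterministic sequence, because averaging $\widehat f_{n,\h}$ over the orderings of the sample gives an ordinary kernel estimator with no larger risk. They do not control $\ell(\h)$ when $\h$ depends on the data.

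The closest work is Comte and Marie \cite{CM}, who extended the LMR method to WW estimators. Their candidates $\h(\gamma)$, typically $h_k(\gamma)=k^{-\gamma}$, are indexed by a grid $\Gamma_n$ of at most $n$ points. By their Proposition 4.2, with probability at least $1-C|\Gamma_n|e^{-\lambda}$, the loss of the selected estimator is at most
\begin{equation}\label{CMbound}
(1+\varepsilon)\min_{\gamma\in\Gamma_n}\ell(\h(\gamma))+\frac C\varepsilon\|b_\g\|_2^2+\frac C\varepsilon\left(\frac{\lambda^2}n+\frac{\lambda^3}{n^2\hmin}\right),
\end{equation}
where $b_\g$ is the bias of the most overfitting candidate and $\hmin$ is its smallest bandwidth. Thus one parameter is tuned, although the estimator has $n$ of them. Tuning many bandwidths can be impossible: Devroye and Lugosi \cite{DL} proved this, in $\mathbb L^1$, for bandwidths depending on the location.

This paper determines how much of the sequence $\h$ can be tuned. There are three main results.
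\begin{itemize}
\item The grid in (\ref{CMbound}) can be replaced by any set of nonincreasing sequences, including the set of all of them. No cardinality appears, and a limiting form of the criterion has no term $\|b_\g\|_2^2$ (Theorem \ref{monotone}).
\item The estimator selected in the full class has loss at most $(1+\varepsilon)\ell(\h)+C_\varepsilon(V(\h)+\log^2n)/n$ simultaneously for non-monotone sequences $\h$, where
\[
V(\h):=\sum_{k=1}^{n-1}|\log h_{k+1}-\log h_k|
\]
may be as large as $c_\varepsilon n/\log n$ (Theorem \ref{arbitrary}).
\item The order $V/n$ is optimal among all estimators (Theorem \ref{lower}).
\end{itemize}
The conditions on $K$ are stronger than in \cite{CM}, but the four kernels used there satisfy them.

Section \ref{secmon} deals with nonincreasing sequences and Section \ref{secarb} with arbitrary ones. Section \ref{secgain} shows that the new oracle can beat the family $k^{-\gamma}$ by a power of $n$, and that it can be approached with few running sums. Section \ref{secconc} contains concluding remarks, and Section \ref{secproofs} all the proofs.

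\medskip\noindent\textbf{Notation.}
\begin{enumerate}
\item $\varphi^*(\xi):=\int e^{ix\xi}\varphi(x)dx$. The bracket $\langle\cdot,\cdot\rangle$ is the scalar product of $\mathbb L^2(\mathbb R)$, or the integral of a bounded function against a finite measure. A bounded Borel version of $f$ is fixed.
\item $K_t:=t^{-1}K(\cdot/t)$ for $t>0$, and $L_t$ is defined likewise. Moreover $K_0:=\delta_0$ and $K_\infty:=0$. The biases are $b_t:=K_t\ast f-f$ and $b_\h:=n^{-1}\sum_kb_{h_k}$.
\item $a_K:=\|K\|_\infty\|K\|_1$ and $n\ge3\vee a_K$. As in \cite{CM}, the bandwidths are bounded below by some $\hmin\in[a_K/n,1]$. We set $\mathcal S_n:=[\hmin,\infty)^n$ and $\mathcal M_n:=\{\h\in\mathcal S_n:h_1\ge\dots\ge h_n\}$.
\item The positive constants $c,C$ may change from line to line. They depend only on $K$ and on an upper bound for $\|f\|_\infty$. The symbol $O(1/n)$ denotes a quantity whose absolute value is at most $C/n$.
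\end{enumerate}

\section{The LMR method over all nonincreasing sequences}\label{secmon}
The following condition is in force in the whole paper.

\begin{assumption}\label{AK}
\begin{enumerate}
\item The kernel $K$ is even and continuous, $\int K=1$, and $xK(x)=\int_0^xL(y)dy$ for an even function $L$ of bounded variation. Moreover, $|K(x)|+|L(x)|\le C(1+|x|)^{-4}$.
\item There is $\kappa>0$ such that $|\xi(K^*)'(\xi)|\le\kappa(1-K^*(\xi))$ for all $\xi\in\mathbb R$.
\end{enumerate}
\end{assumption}

\noindent\textbf{Example.} If $K\ge0$, then (1) implies (2), since $|\xi(K^*)'(\xi)|\le C(\xi^2\wedge1)$ and $1-K^*(\xi)\ge c(\xi^2\wedge1)$. This covers the Gaussian, Epanechnikov, biweight and triangular kernels, but not the rectangular one. The kernels of orders $1,3,5,7$ in \cite{CM} satisfy $1-K^*(\xi)=(1-e^{-\xi^2/2})^j$ with $j=1,\dots,4$, so (2) holds with $\kappa=2j$.

\medskip
Fix a deterministic reference sequence $\g\in[0,\infty)^n$, and set
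\[
\Crit(\h):=\|\widehat f_{n,\h}\|_2^2-\frac2{n^2}\sum_{k\ne l}(K_{h_k}\ast K_{g_l})(X_k-X_l).
\]
If all the $g_l$ are positive, then up to a term free of $\h$ this is the criterion of \cite{CM},
\begin{equation}\label{PCO}
\|\widehat f_{n,\h}-\widehat f_{n,\g}\|_2^2+\frac2{n^2}\sum_{k=1}^n\langle K_{h_k},K_{g_k}\rangle .
\end{equation}
If $\g=0$, it is a least-squares cross-validation criterion, and $b_\g=0$.

Given a deterministic nonempty set $\mathcal H\subset\mathcal M_n$, let $\widehat\h\in\mathcal H$ be any measurable choice such that $\Crit(\widehat\h)\le\inf_{\mathcal H}\Crit+1/n$. For $\lambda\ge\log n$, put
\[
r_n(\varepsilon):=\frac{\lambda\log n}{\varepsilon n}+\frac{\lambda^2}{n^2\hmin}.
\]

\begin{theorem}\label{monotone}
Let $\lambda\ge\log n$ and $\varepsilon\in(0,1)$. Under Assumption \ref{AK}, with probability at least $1-Ce^{-\lambda}$,
\[
\ell(\widehat\h)\le(1+\varepsilon)\inf_{\h\in\mathcal H}\min\{\ell(\h),\E\ell(\h)\}+\frac C\varepsilon\|b_\g\|_2^2+Cr_n(\varepsilon).
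\]
\end{theorem}

\noindent\textbf{Remark.} The constant does not depend on $\mathcal H$, and $\mathcal H=\mathcal M_n$ is allowed. For $\lambda\ge\log n$, $r_n(\varepsilon)$ is at most of the order of the last term in (\ref{CMbound}). So the whole class is handled with a remainder no larger than the one known for $n$ candidates. For a very small grid, (\ref{CMbound}) can also be used with $\lambda<\log n$, which saves logarithmic factors.

\section{Comparison with arbitrary bandwidth sequences}\label{secarb}
\subsection{Oracle inequality}
The risk is invariant under permutations of $\h$, so
\[
\mathcal R_n:=\inf_{\h\in\mathcal S_n}\E\ell(\h)=\inf_{\h\in\mathcal M_n}\E\ell(\h).
\]
The loss has no such invariance. An oracle who sees $f$ and the sample can give small bandwidths to the observations which suit it best. To bound what it gains, we use the inequality of condition (K0) in Lacour and Massart \cite{LM}.

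\begin{assumption}\label{AK0}
For every $t\in(0,1]$, $\langle K_t,K\rangle\ge\|K\|_2^2$.
\end{assumption}

This holds as soon as $K$ or $K^*$ is nonincreasing on $\mathbb R_+$, hence for all the examples above.

\begin{theorem}\label{arbitrary}
Let $\lambda\ge\log n$, $\varepsilon\in(0,1)$ and $\mathcal H=\mathcal M_n$. Under Assumptions \ref{AK} and \ref{AK0}, with probability at least $1-Ce^{-\lambda}$, every $\h\in\mathcal S_n$ with $V(\h)\le c\varepsilon^{3/2}n/\lambda$ satisfies
\begin{align}
\mathcal R_n&\le(1+\varepsilon)\ell(\h)+C\frac{1+V(\h)}{\varepsilon^{3/2}n}+Cr_n(\varepsilon),\label{arb1}\\
\ell(\widehat\h)&\le(1+\varepsilon)\ell(\h)+C\frac{1+V(\h)}{\varepsilon^{3/2}n}+\frac C\varepsilon\|b_\g\|_2^2+Cr_n(\varepsilon).\label{arb2}
\end{align}
If $\lambda\mathcal R_n\le1$, the restriction on $V(\h)$ can be dropped.
\end{theorem}

\noindent\textbf{Remark.} The procedure does not use $V$, $\varepsilon$ or $\|f\|_\infty$. Take $\hmin=a_K/n$ and $\lambda=2\log n$. If $f$ has any positive Nikol'ski regularity, then $\mathcal R_n$ decays polynomially, so for large $n$ the bound (\ref{arb2}) holds on all of $\mathcal S_n$.

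\medskip
An analogue of Stone's theorem follows.

\begin{corollary}\label{stone}
Take $\g=0$, $\hmin=a_K/n$ and $\mathcal H=\mathcal M_n$. Let $V_n$ be negligible with respect to both $n\mathcal R_n$ and $n/\log n$. Under Assumptions \ref{AK} and \ref{AK0}, for every bounded density $f$, almost surely,
\[
\frac{\ell(\widehat\h)}{\mathcal R_n}\longrightarrow1
\quad\text{and}\quad
\frac{\ell(\widehat\h)}{\inf\{\ell(\h):\h\in\mathcal S_n\text{ is nonincreasing or }V(\h)\le V_n\}}\longrightarrow1 .
\]
\end{corollary}

\subsection{Optimality of the remainder}
Take $\hmin=a_K/n$. For $A>1$, the smallest possible remainder in an oracle inequality with leading constant $A$ is
\[
\Delta_n(A,V_n):=\inf_{\widetilde f}\ \sup_{f:\|f\|_\infty\le1}\left\{\E\|\widetilde f-f\|_2^2-A\,\E\inf_{\h\in\mathcal S_n:V(\h)\le V_n}\ell(\h)\right\},
\]
where $\widetilde f$ ranges over all estimators. Let $\beta\ge2$ be such that $1-K^*(\xi)\le C|\xi|^\beta$. The value $\beta=2$ is always admissible.

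\begin{theorem}\label{lower}
Let $A>1$, $V_n\le n$ and $V_n/n^{1/(2\beta+1)}\to\infty$. Under Assumption \ref{AK},
\[
\liminf_{n\to\infty}\frac n{V_n}\Delta_n(A,V_n)>0 .
\]
If in addition Assumption \ref{AK0} holds and $V_n=o(n/\log n)$, then $\Delta_n(A,V_n)$ is of exact order $V_n/n$. This order is attained by the estimator of Corollary \ref{stone}.
\end{theorem}

Each unit of variation of the log-bandwidth therefore costs as much as one real parameter, with no logarithmic factor.

\section{The enlarged oracle and recursivity}\label{secgain}
\subsection{Gain over one-parameter families}
The next result shows that neither the sequences $k^{-\gamma}$ nor the constant sequences reach $\mathcal R_n$ in general.

\begin{proposition}\label{gain}
Let $K$ be the Gaussian kernel and $\hmin=a_K/n$. There is a bounded density $f$ such that
\[
\limsup_{n\to\infty}\frac{\inf_{\gamma\in[0,1]}\E\ell((k^{-\gamma})_{k\le n})}{n^{1/50}\,\mathcal R_n}>0
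\quad\text{and}\quad
\limsup_{n\to\infty}\frac{\inf_{t>0}\E\ell(t,\dots,t)}{\mathcal R_n}>1 .
\]
\end{proposition}

By Corollary \ref{stone}, the loss of the selected WW estimator is never asymptotically larger than the best Parzen-Rosenblatt risk. For this density it is smaller by a constant factor along a subsequence.

\subsection{Online updating}
Comte and Marie \cite{CM} update one stored function per candidate. With $\mathcal H=\mathcal M_n$ this is no longer possible, but a subclass built from shared running sums is almost as good.

Fix a horizon $N$ and $\delta\in(0,1)$, and let $\mathcal G:=\{(1+\delta)^{-i}:i\ge0\}\cap[a_K/N,1]$. At time $n\le N$, let $\hmin$ be the smallest element of $\mathcal G\cap[a_K/n,1]$, and let $s_n$ be the largest power of $2$ not exceeding $1\vee\delta n$. Cut $\{1,\dots,n\}$ into blocks after each multiple of $s_n$. Let $\mathcal H_n^\delta$ be the set of sequences in $\mathcal M_n\cap\mathcal G^n$ which are constant on every block.

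\begin{proposition}\label{stream}
Under Assumption \ref{AK}, if $K^*$ is nonincreasing on $\mathbb R_+$, then
\[
\inf_{\h\in\mathcal H_n^\delta}\E\ell(\h)\le(1+C\delta)\mathcal R_n+\frac Cn .
\]
\end{proposition}

By Theorem \ref{monotone} and (\ref{arb1}), the bound (\ref{arb2}) then holds for $\mathcal H=\mathcal H_n^\delta$ with $\delta=c\varepsilon$. For $\g=(\hmin,\dots,\hmin)$, the candidates and the criterion (\ref{PCO}) are determined by the sums $\sum_{k\le j}K_t(X_k-\cdot)$, where $t\in\mathcal G$ and $j$ is either $n$ or a multiple of $s_n$. Since $s_n$ divides $s_{n+1}$, a discarded sum is never needed again. At most $C\delta^{-2}\log N$ functions are stored, and a new observation modifies at most $C\delta^{-1}\log N$ of them.

\section{Concluding remarks}\label{secconc}
The bandwidths of the WW estimator need not be given a parametric form. The criterion of \cite{CM} can choose among all nonincreasing sequences, and the result competes with oscillating sequences at the best possible order.

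We do not claim that the factor $\log n$ in $r_n(\varepsilon)$ or the exponent $3/2$ in Theorem \ref{arbitrary} is optimal. Section \ref{secgain} bounds storage and updating costs only. The numerical minimization of the criterion is not studied here.

\section{Proofs}\label{secproofs}
\subsection{Preliminaries}
Let $\nu_k:=\delta_{X_k}-f(x)dx$ and $Z_\h:=n^{-1}\sum_kK_{h_k}\ast\nu_k$, so that $\widehat f_{n,\h}-f=b_\h+Z_\h$. Put
\[
B(\h):=\|b_\h\|_2^2,\qquad v(\h):=\frac{\|K\|_2^2}{n^2}\sum_{k=1}^n\frac1{h_k},\qquad R(\h):=B(\h)+v(\h),
\]
\[
U(\h,\h'):=\frac1{n^2}\sum_{k\ne l}\langle K_{h_k}\ast\nu_k,K_{h'_l}\ast\nu_l\rangle .
\]
These quantities are continuous in $\h\in\mathcal S_n$, so all suprema reduce to countable ones. We often use $|\langle\varphi,Z_\h\rangle|\le2\|K\|_1\|\varphi\|_\infty$. Since $\|K_t\ast f\|_\infty\le C$, for $\h,\h'\in\mathcal S_n$,
\begin{equation}\label{diag}
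\langle Z_\h,Z_{\h'}\rangle=\frac1{n^2}\sum_{k=1}^n\langle K_{h_k},K_{h'_k}\rangle+U(\h,\h')+O(1/n).
\end{equation}
Likewise, $\E\ell(\h)=R(\h)+O(1/n)$ for all $\h\in(0,\infty)^n$.

Assumption \ref{AK}.(1) gives $t\,\partial_tK_t=-L_t$. With $A_t(\h):=\{k:h_k\le t\}$, we get the Calder\'on-type formula
\begin{equation}\label{rep}
K_{h_k}=K_{h_k\vee n}+\int_{\hmin}^n\mathbf 1_{k\in A_t(\h)}L_t\,\frac{dt}t .
\end{equation}
It holds in $\mathbb L^1\cap\mathbb L^2$ and at every $x\ne0$. In the same way,
\begin{equation}\label{lip}
\|K_t-K_s\|_1\le C|\log(t/s)|,\qquad\|K_t-K_s\|_2\le C|t^{-1/2}-s^{-1/2}| .
\end{equation}
The function $L$ has integral zero, a first moment and bounded variation, so
\begin{equation}\label{Lstar}
|L^*(\xi)|\le C(|\xi|\wedge|\xi|^{-1}).
\end{equation}
By Assumption \ref{AK}.(2) and Gronwall's lemma, for $s,t>0$,
\begin{equation}\label{doubling}
0\le1-K^*(t\xi)\le\left(\frac ts\vee\frac st\right)^\kappa(1-K^*(s\xi)).
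\end{equation}

Four published results are used. In their statements $C$ is universal, $x>0$, and $X'=(X'_k)$ is an independent copy of the sample.

\smallskip\noindent\textbf{(T)} {\it Talagrand's inequality} (Klein and Rio \cite{KR}, Theorem 1.1). Consider a countable class of $n$-tuples $(\psi_k)$ with $\E\psi_k(X_k)=0$, $|\psi_k|\le b$ and $\sum_k\E\psi_k(X_k)^2\le\sigma^2$. Let $S:=\sup|\sum_k\psi_k(X_k)|$. Then $S\le C(\E S+\sigma\sqrt x+bx)$ with probability at least $1-e^{-x}$.

\smallskip\noindent\textbf{(D)} {\it Decoupling} (de la Pe\~na and Montgomery-Smith \cite{dlP}, Theorem 1). For functions $H_{kl}$ with values in a Banach space,
\[
\mathbb P\Big(\Big\|\sum_{k\ne l}H_{kl}(X_k,X_l)\Big\|\ge x\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{k\ne l}H_{kl}(X_k,X'_l)\Big\|\ge x\Big).
\]

\smallskip\noindent\textbf{(U)} (Gin\'e {\it et al.} \cite{GLZ}, Theorem 3.3, combined with (D).) Let the $H_{kl}$ be real, bounded and centered in each variable. With probability at least $1-Ce^{-x}$,
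\[
\Big|\sum_{k\ne l}H_{kl}(X_k,X_l)\Big|\le C(\sigma_1x^{1/2}+\sigma_2x+\sigma_3x^{3/2}+\sigma_4x^2).
\]
Here $\sigma_1^2:=\sum_{k\ne l}\E H_{kl}(X_k,X'_l)^2$ and $\sigma_4:=\max_{k,l}\|H_{kl}\|_\infty$. Moreover $\sigma_3^2:=n\sup_{k,l,y}\E[H_{kl}(X_1,y)^2+H_{kl}(y,X_1)^2]$. Finally, $\sigma_2$ is the supremum of $\sum_{k\ne l}\E[H_{kl}(X_k,X'_l)a_k(X_k)d_l(X'_l)]$ under the constraints $\sum_k\E a_k(X_k)^2\le1$ and $\sum_l\E d_l(X_l)^2\le1$.

\smallskip\noindent\textbf{(E)} (van der Vaart and Wellner \cite{vdVW}, Theorem 2.7.5.) For every probability measure $Q$ on $\mathbb R$, the nondecreasing functions with values in $[0,1]$ are covered by at most $\exp(C/x)$ balls of radius $x$ in $\mathbb L^2(Q)$.

\subsection{Proof of Theorem \ref{monotone}}
The expansion of the criterion follows \cite{LMR,CM}, and the comparison between loss and risk follows \cite{LMRB}. What is new is the uniformity in $\h$. It comes from (\ref{rep}), which reduces a sequence to its level sets, one scale at a time.

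\subsubsection{Steps of the proof}
Let $\theta\in(0,1/4]$ and $\lambda\ge\log n$, and write $\h\wedge n:=(h_k\wedge n)_k$. Then $V(\h\wedge n)\le V(\h)$, and $V(\h\wedge n)\le C\log n$ on $\mathcal M_n$. We need three lemmas, whose proofs come afterwards.

\begin{lemma}\label{lemU}
With probability at least $1-Ce^{-\lambda}$, for every $\h\in\mathcal M_n$,
\[
|U(\h,\g)|+|U(\h,\h)|\le\theta v(\h)+Cr_n(\theta).
\]
\end{lemma}

\begin{lemma}\label{lemlin}
Let $\varphi\in\mathbb L^2$ be a bounded Borel function, $q\ge\log n$ and $x>0$. With probability at least $1-e^{-x}$, for $\h=\g$ and for every $\h\in\mathcal S_n$ with $V(\h\wedge n)\le q$,
\[
|\langle\varphi,Z_\h\rangle|\le C\|\varphi\|_2\sqrt{\frac{q+x}n}+C\|\varphi\|_\infty\frac xn .
\]
\end{lemma}

\begin{lemma}\label{lembias}
With probability at least $1-Ce^{-\lambda}$, for every $\h\in\mathcal S_n$,
\[
|\langle b_\h,Z_\h\rangle|+|\langle b_\h,Z_\g\rangle|\le\theta B(\h)+C\frac{V(\h\wedge n)+\lambda\log n}{\theta n}.
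\]
\end{lemma}

\noindent\textbf{Step 1.} Write $\delta_{X_k}=f+\nu_k$ in the double sum defining $\Crit$. In the three sums containing $f$, restore the terms $k=l$, each of which is bounded by $2\|K\|_1^2\|f\|_\infty$. After division by $n^2$, the double sum equals
\[
U(\h,\g)+\langle\widehat f_{n,\h},f+b_\g\rangle+\langle f+b_\h,Z_\g\rangle+O(1/n).
\]
Hence, with $\Xi:=-\|f\|_2^2-2\langle f,b_\g+Z_\g\rangle$, which is free of $\h$,
\begin{equation}\label{critdec}
\Crit(\h)-\Xi-\ell(\h)=-2U(\h,\g)-2\langle b_\h,Z_\g\rangle-2\langle\widehat f_{n,\h}-f,b_\g\rangle+O(1/n).
\end{equation}

\noindent\textbf{Step 2.} By (\ref{diag}), $\ell(\h)=R(\h)+2\langle b_\h,Z_\h\rangle+U(\h,\h)+O(1/n)$. So on the events of Lemmas \ref{lemU} and \ref{lembias},
\begin{equation}\label{isom}
|\ell(\h)-R(\h)|\le2\theta R(\h)+Cr_n(\theta)\quad\text{for all }\h\in\mathcal M_n .
\end{equation}
In particular, $R(\h)\le2\ell(\h)+Cr_n(\theta)$.

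\smallskip\noindent\textbf{Step 3.} On the same events, the absolute value of (\ref{critdec}) is at most
\[
2\theta R(\h)+\theta\ell(\h)+\frac{\|b_\g\|_2^2}\theta+Cr_n(\theta)\le5\theta\ell(\h)+\frac{\|b_\g\|_2^2}\theta+Cr_n(\theta).
\]
By the definition of $\widehat\h$, for every $\h\in\mathcal H$,
\[
(1-5\theta)\ell(\widehat\h)\le(1+5\theta)\ell(\h)+\frac2\theta\|b_\g\|_2^2+Cr_n(\theta).
\]
Moreover, $\ell(\h)\le(1+2\theta)\E\ell(\h)+Cr_n(\theta)$ by (\ref{isom}). The choice $\theta=\varepsilon/30$ gives the theorem. \qed

\subsubsection{Proof of Lemma \ref{lemU}}
Let $A,A'\subset\{1,\dots,n\}$, and let the functions $G_l$ satisfy $\|G_l^*\|_\infty\le\alpha_1$, $\|G_l\|_2\le\alpha_2$ and $\|G_l\|_\infty\le\alpha_3$. We apply (U) to
\[
U_G(A,A'):=\frac1{n^2}\sum_{k\in A,\,l\in A',\,k\ne l}\iint G_l(y-z)\nu_k(dy)\nu_l(dz).
\]
Before division by $n^2$, we have $\sigma_1^2\le Cn|A|\alpha_2^2$, $\sigma_3^2\le Cn\alpha_2^2$ and $\sigma_4\le4\alpha_3$. If $\bar a_k,\bar d_l$ are the centered versions of $a_k,d_l$, each term in $\sigma_2$ is of the form
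\[
\langle\bar a_kf,G_l\ast(\bar d_lf)\rangle\le\alpha_1\|f\|_\infty(\E a_k(X_k)^2)^{1/2}(\E d_l(X_l)^2)^{1/2}.
\]
So $\sigma_2\le Cn\alpha_1$. With probability at least $1-Ce^{-x}$, therefore,
\begin{equation}\label{UG}
|U_G(A,A')|\le C\left(\alpha_2\sqrt{\frac{|A|x}{n^3}}+\alpha_1\frac xn+\alpha_2\frac{x^{3/2}}{n^{3/2}}+\alpha_3\frac{x^2}{n^2}\right).
\end{equation}
If $\h\in\mathcal M_n$, each $A_t(\h)$ is empty or belongs to $\mathcal A:=\{\{j,\dots,n\}:1\le j\le n\}$. Also,
\begin{equation}\label{layer}
\int_{\hmin}^n\frac{|A_t(\h)|}{n^2t}\frac{dt}t\le\frac1{n^2}\sum_{k=1}^n\frac1{h_k}\le Cv(\h).
\end{equation}

\smallskip\noindent\textbf{The term $U(\h,\g)$.} Let $U_t(A):=U_G(A,\{1,\dots,n\})$ with $G_l=L_t\ast K_{g_l}$. We may take $\alpha_1=C$, $\alpha_2=Ct^{-1/2}$ and $\alpha_3=C/t$. By the arithmetic-geometric mean inequality, the bound (\ref{UG}) is at most
\[
\frac{\theta|A|}{n^2t}+C\left(\frac x{\theta n}+\frac{x^2}{n^2t}\right).
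\]
Set $Y_t:=\max_{A\in\mathcal A}(|U_t(A)|-\theta|A|/(n^2t))_+$. Integrating the tails and using $|\mathcal A|^{1/\lambda}\le e$, we get
\[
(\E Y_t^\lambda)^{1/\lambda}\le C\left(\frac\lambda{\theta n}+\frac{\lambda^2}{n^2t}\right).
\]
By Minkowski's integral inequality, $Y:=\int_{\hmin}^nY_t\,dt/t$ satisfies $(\E Y^\lambda)^{1/\lambda}\le Cr_n(\theta)$. By Markov's inequality, $Y\le Cr_n(\theta)$ with probability at least $1-e^{-\lambda}$. Since $\|K_{h_k\vee n}\|_\infty\le C/n$, (\ref{rep}) and (\ref{layer}) give, for all $\h\in\mathcal M_n$,
\[
|U(\h,\g)|\le\int_{\hmin}^n|U_t(A_t(\h))|\frac{dt}t+\frac Cn\le C\theta v(\h)+Y+\frac Cn .
\]

\smallskip\noindent\textbf{The term $U(\h,\h)$.} Let $U_{t,s}(A,A'):=U_G(A,A')$ with $G_l=L_t\ast L_s$, and let $\omega:=(s/t)\wedge(t/s)$. By (\ref{Lstar}), $|G_l^*(\xi)|\le C\min\{\omega,1/(st\xi^2)\}$. So we may take
\[
\alpha_1=C\omega,\qquad\alpha_2^2=\frac{C\omega}{s\vee t},\qquad\alpha_3=\frac C{\sqrt{st}} .
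\]
The bound (\ref{UG}) is now at most
\[
\frac{\theta\sqrt\omega|A|}{n^2t}+C\left(\frac{\sqrt\omega\,x}{\theta n}+\frac{x^2}{n^2\sqrt{st}}\right).
\]
Set $Y_{t,s}:=\max_{A,A'\in\mathcal A}(|U_{t,s}(A,A')|-\theta\sqrt\omega|A|/(n^2t))_+$. Since $\int_0^\infty\sqrt\omega\,ds/s=4$ and $|\mathcal A|^{2/\lambda}\le e^2$, the same moment argument shows that
\[
Y':=\iint_{[\hmin,n]^2}Y_{t,s}\frac{dt\,ds}{ts}\le Cr_n(\theta)
\]
with probability at least $1-e^{-\lambda}$. Using (\ref{rep}) in both arguments of $U$, and then (\ref{layer}), we obtain $|U(\h,\h)|\le C\theta v(\h)+Y'+C/n$ on $\mathcal M_n$. It remains to replace $\theta$ by $\theta/C$. \qed

\subsubsection{Proof of Lemma \ref{lemlin}}
We first bound the expectation of the supremum, assuming as we may that $\|\varphi\|_2>0$. The idea is to approximate a random walk uniformly by a path of small variation, as in the theory of truncated variation (see {\L}ochowski \cite{Loc}).

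Fix $t,\rho>0$ and let $S_j:=\sum_{k\le j}\langle\varphi,L_t\ast\nu_k\rangle$ for $0\le j\le n$. Put $\tau_0:=0$, and let $\tau_{i+1}$ be the first $j>\tau_i$ with $|S_j-S_{\tau_i}|\ge\rho$, or $\infty$ if there is none. The path equal to $S_{\tau_i}$ on $[\tau_i,\tau_{i+1})$ stays within $\rho$ of $S$. Its total variation is
\[
Q_t:=\sum_{i\ge1:\,\tau_i\le n}|S_{\tau_i}-S_{\tau_{i-1}}|\le\frac1\rho\sum_{i\ge1}(S_{\tau_i\wedge n}-S_{\tau_{i-1}\wedge n})^2 .
\]
By optional stopping, $\E Q_t\le\E S_n^2/\rho\le Cn\|L_t\ast\varphi\|_2^2/\rho$. For every union $A$ of $m$ disjoint intervals of $\{1,\dots,n\}$,
\[
\Big|\sum_{k\in A}\langle\varphi,L_t\ast\nu_k\rangle\Big|\le Q_t+2m\rho .
\]
For $A=A_t(\h)$ we can take $2m\le2+N_t$, where $N_t$ counts the indices $k<n$ such that exactly one of $h_k,h_{k+1}$ is at most $t$. Moreover, $\int_{\hmin}^nN_t\,dt/t=V(\h\wedge n)\le q$. Since $\|K_{h_k\vee n}\|_2\le C/\sqrt n$ and $q\ge\log n$, (\ref{rep}) yields
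\[
|\langle\varphi,Z_\h\rangle|\le\frac{C\|\varphi\|_2}{\sqrt n}+\frac1n\int_{\hmin}^nQ_t\frac{dt}t+\frac{C\rho q}n .
\]
By Plancherel's formula and (\ref{Lstar}), $\int_0^\infty\|L_t\ast\varphi\|_2^2\,dt/t\le C\|\varphi\|_2^2$. With $\rho=\|\varphi\|_2\sqrt{n/q}$, the expected supremum is thus at most $C\|\varphi\|_2\sqrt{q/n}$. Adding the single sequence $\g$ increases it by at most $C\|\varphi\|_2/\sqrt n$.

The variables $\langle\varphi,K_{h_k}\ast\nu_k\rangle$ are centered, are bounded by $C\|\varphi\|_\infty$, and have variance at most $C\|\varphi\|_2^2$. The lemma follows from (T). \qed

\subsubsection{Proof of Lemma \ref{lembias}}
Partition $[\hmin,n]$ into intervals $I_1,\dots,I_J$, with $J\le C\log n$, each having endpoints in ratio at most $2$. Let
\[
\mathcal B:=\Big\{\sum_{j=1}^Jp_jb_{t_j}:\ p_j\ge0,\ \sum_jp_j\le1,\ t_j\in I_j\Big\}.
\]
The elements of $\mathcal B$ are bounded by $C$. Discretize $p_j$ with mesh $c/(nJ)$ and $\log t_j$ with mesh $c/n$. By (\ref{lip}), this gives a $1/n$-net $\mathcal N$ of $\mathcal B$ for the norm $\|\cdot\|_2+\|\cdot\|_\infty$, with $\log|\mathcal N|\le C\log^2n$.

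Apply Lemma \ref{lemlin} to every $\varphi\in\mathcal N$ and every integer $q\ge\log n$, with $x=q+\lambda+\log|\mathcal N|$. Write $y(\h):=V(\h\wedge n)+\lambda\log n$. With probability at least $1-Ce^{-\lambda}$, for all $\varphi\in\mathcal B$ and $\h\in\mathcal S_n$,
\begin{equation}\label{netB}
|\langle\varphi,Z_\h\rangle|+|\langle\varphi,Z_\g\rangle|\le C\|\varphi\|_2\sqrt{\frac{y(\h)}n}+C\frac{y(\h)}n .
\end{equation}
Given $\h$, let $p_j$ be the proportion of the $h_k\wedge n$ which lie in $I_j$. When $p_j>0$, draw $t_j$ uniformly among these values, counted with multiplicity. Then $b_{\h\wedge n}$ is the average of the functions $\varphi=\sum_jp_jb_{t_j}\in\mathcal B$. For every draw, (\ref{doubling}) gives
\[
0\le\sum_jp_j(1-K^*(t_j\xi))\le\frac{2^\kappa}n\sum_{k=1}^n\big(1-K^*((h_k\wedge n)\xi)\big),
\]
so $\|\varphi\|_2\le2^\kappa\|b_{\h\wedge n}\|_2$. By convexity, (\ref{netB}) extends to $\varphi=b_{\h\wedge n}$, with a larger constant. It also extends to $\varphi=b_\h$, because $\|b_\h-b_{\h\wedge n}\|_\infty\le C/n$ and $\|b_\h-b_{\h\wedge n}\|_2\le C/\sqrt n$. The arithmetic-geometric mean inequality ends the proof. \qed

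\subsection{Proof of Theorem \ref{arbitrary}}
\subsubsection{Steps of the proof}
The key point is that a sequence of moderate variation cannot cancel the stochastic error. For $T\ge\hmin$, define
\[
\chi(t):=\frac{\mathbf 1_{t\ge T}}t+\frac{\mathbf 1_{t<T}}{2T},\qquad v_T(\h):=\frac{\|K\|_2^2}{n^2}\sum_{k=1}^n\chi(h_k).
\]

\begin{lemma}\label{lemvar}
Fix $T\ge\hmin$, $\theta\in(0,1/4]$ and $\lambda\ge\log n$. Under Assumptions \ref{AK} and \ref{AK0}, with probability at least $1-Ce^{-\lambda}$, every $\h\in\mathcal S_n$ with $V(\h)\le\theta^{3/2}n/\lambda$ satisfies
\[
\|Z_\h\|_2^2\ge v_T(\h)-C\left(\frac\theta{nT}+\frac{1+V(\h)}{\theta^{3/2}n}+r_n(\theta)\right).
\]
\end{lemma}

\noindent\textbf{Step 1.} The quantity $R(\h)$ depends only on the empirical distribution of the $h_k$. Extend it to probability measures $\mu$ on the compact set $[\hmin,\infty]$ by
\[
R(\mu):=\Big\|\int b_t\,\mu(dt)\Big\|_2^2+\frac{\|K\|_2^2}n\int\frac{\mu(dt)}t .
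\]
The map $t\mapsto b_t$ is continuous from this set into $\mathbb L^2$. So $R$ has a minimizer $\mu^\circ$. Put $R^\circ:=R(\mu^\circ)>0$, $b^\circ:=\int b_t\,\mu^\circ(dt)$ and $B^\circ:=\|b^\circ\|_2^2$.

If $h_1,\dots,h_n$ are drawn independently from $\mu^\circ$, the mean of $R(\h)$ is at most $R^\circ+\sup_t\|b_t\|_2^2/n$. Infinite bandwidths can be approximated by finite ones. Therefore
\begin{equation}\label{Rcirc}
\mathcal R_n=R^\circ+O(1/n).
\end{equation}

\noindent\textbf{Step 2.} Differentiating $R((1-s)\mu^\circ+s\delta_t)$ at $s=0$ gives
\begin{equation}\label{KKT}
2\langle b_t,b^\circ\rangle+\frac{\|K\|_2^2}{nt}\ge R^\circ+B^\circ\quad\text{for all }t\in[\hmin,\infty].
\end{equation}
Integration against $\mu^\circ$ shows that equality holds $\mu^\circ$-almost everywhere. Since $K^*\le1$, Plancherel's formula gives $\langle b_t,b^\circ\rangle\ge0$.

Choose $T:=\hmin\vee(\|K\|_2^2/(4nR^\circ))$, so that $1/(nT)\le CR^\circ$. If $\hmin\le t<T$, then $\|K\|_2^2\chi(t)/n=2R^\circ\ge R^\circ+B^\circ$. Thus (\ref{KKT}) remains true with $\chi(t)$ in place of $1/t$. Averaging over $t=h_1,\dots,h_n$, we get for every $\h\in\mathcal S_n$
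\begin{equation}\label{trunc}
B(\h)+v_T(\h)\ge2\langle b_\h,b^\circ\rangle-B^\circ+v_T(\h)\ge R^\circ .
\end{equation}

\noindent\textbf{Step 3.} We have $\ell(\h)=B(\h)+2\langle b_\h,Z_\h\rangle+\|Z_\h\|_2^2$. Combine Lemmas \ref{lembias} and \ref{lemvar} with (\ref{trunc}). With probability at least $1-Ce^{-\lambda}$, whenever $V(\h)\le\theta^{3/2}n/\lambda$,
\[
\ell(\h)\ge(1-C\theta)R^\circ-C\frac{1+V(\h)}{\theta^{3/2}n}-Cr_n(\theta).
\]
Taking $\theta=c\varepsilon$ and using (\ref{Rcirc}) proves (\ref{arb1}). If $\lambda\mathcal R_n\le1$ and $V(\h)>c\varepsilon^{3/2}n/\lambda$, then $\mathcal R_n\le V(\h)/(c\varepsilon^{3/2}n)$, so (\ref{arb1}) holds as well. Finally, (\ref{arb2}) follows from Theorem \ref{monotone} and (\ref{arb1}), both applied with $\varepsilon/3$. \qed

\subsubsection{Proof of Lemma \ref{lemvar}}
We use the inequality
\begin{equation}\label{dual}
\|Z_\h\|_2^2\ge2\langle Z_\h,Z_{\h'}\rangle-\|Z_{\h'}\|_2^2,
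\end{equation}
where the test sequence $\h'$ belongs to a finite set.

\smallskip\noindent\textbf{The test sequences.} For an integer $q\ge1$, let $\mathcal C_q:=\{\h'\in[T,T/\theta]^n:V(\h')\le q\}$. If $\h'\in\mathcal C_q$, the sequence $u'_k:=\sqrt{T/h'_k}$ lies in $[0,1]$ and has total variation at most $q/2$. It is therefore the difference of two nondecreasing sequences with values in $[0,2q]$. By (E), there is a set $\mathcal N_q\subset\mathcal C_q$, with $\log|\mathcal N_q|\le Cq/\sqrt\theta$, which is a $\sqrt\theta$-net of $\mathcal C_q$ for the root mean square distance between these sequences.

Let $\h\in\mathcal S_n$ with $V(\h)\le q$. Its clipped version $\bar h_k:=(h_k\vee T)\wedge(T/\theta)$ belongs to $\mathcal C_q$. Set $u_k:=\sqrt{T/\bar h_k}$, and choose $\h'\in\mathcal N_q$ such that $n^{-1}\sum_k(u_k-u'_k)^2\le\theta$. Let $d_k:=2\langle K_{h_k},K_{h'_k}\rangle-\|K_{h'_k}\|_2^2$. If $h_k\ge T$, then by (\ref{lip})
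\[
d_k=\|K_{h_k}\|_2^2-\|K_{h_k}-K_{h'_k}\|_2^2\ge\frac{\|K\|_2^2}{h_k}-\frac CT\big((u_k-u'_k)^2+\theta\big).
\]
If $h_k<T$, then $u_k=1$ and $h_k\le h'_k$. By Assumption \ref{AK0} and scaling,
\[
d_k\ge\frac{\|K\|_2^2}T(u'_k)^2\ge\frac{\|K\|_2^2}T\left(\frac12-(u_k-u'_k)^2\right).
\]
Hence (\ref{diag}) and (\ref{dual}) give
\begin{equation}\label{dual2}
\|Z_\h\|_2^2\ge v_T(\h)-\frac{C\theta}{nT}-\frac Cn-2|U(\h,\h')|-|U(\h',\h')| .
\end{equation}

\smallskip\noindent\textbf{The $U$-statistics.} Put
\[
\rho:=\frac1\theta+\frac\lambda{nT},\qquad x_q:=\log|\mathcal N_q|+q+\lambda,\qquad w_q:=\frac\theta{nT}+\frac{\rho x_q}n .
\]
We claim that, with probability at least $1-Ce^{-\lambda}$,
\begin{equation}\label{claim}
|U(\h,\h')|\le Cw_q\quad\text{for all }q\ge1,\ \h'\in\mathcal N_q\text{ and }\h\in\mathcal S_n\text{ with }V(\h)\le q .
\end{equation}
Apply (D), with the maximum norm, to finite families of ratios $U(\h,\h')/w_q$, and pass to the monotone limit. This reduces (\ref{claim}) to the same bound for
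\begin{equation}\label{decoupled}
\langle Z_\h,Z'_{\h'}\rangle-\frac1{n^2}\sum_{k=1}^n\langle K_{h_k}\ast\nu_k,K_{h'_k}\ast\nu'_k\rangle,
\end{equation}
where $Z'$ and $\nu'$ are built from $X'$. Note that $\sum_q|\mathcal N_q|e^{-x_q}\le e^{-\lambda}$. Each of the four estimates below discards an event of probability at most $e^{-\lambda}$.

\smallskip
(1) {\it Sup norm of $Z'_{\h'}$.} Partition $\mathbb R$ into intervals of length $T/\theta$. Their probabilities $p_j$ are at most $p:=\|f\|_\infty T/\theta$. Let $m:=\lceil e^2np+2\lambda\rceil$. The probability that some interval contains more than $m$ of the $X'_l$ is at most
\[
\sum_j\frac{(np_j)^{m+1}}{(m+1)!}\le n\left(\frac{enp}m\right)^m\le ne^{-2\lambda}\le e^{-\lambda}.
\]
For $t\in[T,T/\theta]$ we have $|K_t(y)|\le CT^{-1}(1+\theta|y|/T)^{-4}$. Outside this event, for all $\h'\in[T,T/\theta]^n$ and a suitable constant $C_0$,
\[
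\|Z'_{\h'}\|_\infty\le C+\frac{Cm}{nT}\le C_0\rho .
\]

(2) {\it $\mathbb L^2$ norm of $Z'_{\h'}$.} Fix $\h'\in\mathcal N_q$ and $y>0$. Since $\E\|Z'_{\h'}\|_2^2\le C/(nT)$, (T) shows that with probability at least $1-e^{-x_q}$,
\[
\sup_{\|\psi\|_2\le y,\ \|\psi\|_\infty\le C_0\rho}|\langle\psi,Z'_{\h'}\rangle|\le C\left(\frac y{\sqrt{nT}}+y\sqrt{\frac{x_q}n}+\frac{\rho x_q}n\right).
\]
Take $y=y_q$, where $y_q^2:=C_1(1/(nT)+\rho x_q/n)$ and $C_1$ is so large that the right-hand side is less than $y_q^2$. If $\|Z'_{\h'}\|_2\ge y_q$, the function $\psi=y_qZ'_{\h'}/\|Z'_{\h'}\|_2$ is admissible by (1), and it gives a value at least $y_q^2$. This is impossible. By a union bound, $\|Z'_{\h'}\|_2\le y_q$ for all $q$ and all $\h'\in\mathcal N_q$.

\smallskip
(3) {\it First term of (\ref{decoupled}).} Conditionally on $X'$, apply Lemma \ref{lemlin} to each $\varphi=Z'_{\h'}$, $\h'\in\mathcal N_q$, with parameters $q\vee\log n\le x_q$ and $x_q$. For all the triples $(q,\h,\h')$ in (\ref{claim}),
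\[
|\langle Z_\h,Z'_{\h'}\rangle|\le C\left(y_q\sqrt{\frac{x_q}n}+\frac{\rho x_q}n\right)\le C\left(\theta y_q^2+\frac{\rho x_q}n\right)\le Cw_q .
\]

(4) {\it Second term of (\ref{decoupled}).} For every $t>0$, $|K_t(y)|\le C/|y|$. In a convolution evaluated at $y$, one of the two arguments has absolute value at least $|y|/2$. Hence $|K_t\ast K_s(y)|\le C\min\{1/T,1/|y|\}$ for $t>0$ and $s\ge T$. The $k$-th summand is thus bounded by $C(1+\eta_k)$, where $\eta_k:=\min\{1/T,1/|X_k-X'_k|\}$. The $\eta_k$ are independent, lie in $[0,1/T]$, and have mean at most $C\log n$. By Bernstein's inequality, the second term is at most
\[
C\left(\frac{\log n}n+\frac\lambda{n^2T}\right)\le Cw_q .
\]
This proves (\ref{claim}).

\smallskip\noindent\textbf{Conclusion.} Take $q:=\lfloor V(\h)\rfloor+1$. Since $V(\h')\le q$, (\ref{claim}) applies to both $U$-statistics in (\ref{dual2}). Moreover,
\[
w_q\le C\left(\frac\theta{nT}+\frac q{\theta^{3/2}n}+\frac\lambda{\theta n}+\frac{\lambda^2}{n^2T}+\frac{\lambda q}{\sqrt\theta\,n^2T}\right).
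\]
If $V(\h)\le\theta^{3/2}n/\lambda$, the last term is at most $\theta/(nT)+C\lambda/(\theta n)$. The lemma follows. \qed

\subsection{Proof of Corollary \ref{stone}}
Since $K^*$ vanishes at infinity, (\ref{doubling}) gives $1-K^*(\xi)\ge c(1\wedge|\xi|^\kappa)$. Let $H$ be the harmonic mean of a sequence $\h$. At least half of the $h_k$ are not smaller than $H/2$. So for constants $c_f,c'_f>0$ depending on $f$ and $K$,
\[
R(\h)\ge c_f(1\wedge H^{2\kappa})+\frac{\|K\|_2^2}{nH}\ge c'_f\,n^{-2\kappa/(2\kappa+1)} .
\]
With $\lambda=2\log n$, it follows that $r_n(\varepsilon)=o(\mathcal R_n)$ for each fixed $\varepsilon$. Apply the Borel-Cantelli lemma, and let $\varepsilon$ and $\theta$ tend to $0$ along a sequence. Theorem \ref{monotone} gives $\limsup\ell(\widehat\h)/\mathcal R_n\le1$ almost surely. By (\ref{isom}) and (\ref{arb1}), the infimum in the statement is almost surely at least $(1-o(1))\mathcal R_n$. This infimum is at most $\ell(\widehat\h)$, which proves both limits. \qed

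\subsection{Proof of Theorem \ref{lower}}
For the upper bound, use (\ref{arb2}) with $\g=0$, $\varepsilon=(A-1)\wedge(1/2)$ and $\lambda=2\log n$. Since $\ell(\widehat\h)\le Cn$, the exceptional event contributes at most $C/n$ to the expectation. Also $\log^2n=o(V_n)$, so the remainder is of order $V_n/n$.

For the lower bound, we construct densities on which every estimator has risk at least of order $D/n$, while the oracle does much better. Let $M$ be a large integer, to be chosen at the end, and set
\[
D:=\left\lfloor\frac{V_n}{4M^7}\right\rfloor,\qquad p:=\frac1{M^2},\qquad H:=\frac MD,\qquad t:=\frac1{MD}.
\]
Then $t\ge4M^6/n\ge\hmin$. In this proof, $C$ does not depend on $M$.

\smallskip\noindent\textbf{Step 1.} Fix a smooth, compactly supported density $f_0\le1/2$, equal to $1/2$ on $[0,1]$. Fix a smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|_2=1$. Consider the densities
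\[
f=f_0+z,\qquad z(x):=\eta\sqrt{\frac Dn}\sum_{i=1}^D\sigma_i\psi(Dx-i+1),\qquad\sigma\in\{-1,1\}^D,
\]
where $\eta>0$ is a small constant such that $\eta\|\psi\|_\infty\le1/4$. Changing one sign changes $f$ by $4\eta^2/n$ in squared norm, and the corresponding $\chi^2$-divergence is at most $16\eta^2/n$. By Assouad's lemma (Tsybakov \cite{Tsy}, Theorem 2.12), every estimator has risk at least $c_0D/n$ at one of these densities, where $c_0>0$ depends only on $\eta$.

\smallskip\noindent\textbf{Step 2.} Fix such a density. The oracle will use the large bandwidth $H$, except on a few blocks of observations which are biased towards $z$.

Let $m:=\lfloor p^3n/D\rfloor\ge1$. Split $\{1,\dots,n\}$ into consecutive blocks $I_j$ of lengths $m_j\in[m,2m)$. There are at most $n/m\le2DM^6$ blocks. Let $u:=z/f$ on $[0,1]$ and $u:=0$ elsewhere. Put
\[
W_j:=\frac1p\sum_{k\in I_j}u(X_k),\qquad\overline W_j:=(W_j\wedge1)\vee(-1).
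\]
Since $\E u(X_1)=0$ and $\|u\|_\infty^2\le CD/n$,
\begin{equation}\label{W4}
\E W_j^4\le Cp^{-4}m^2(D/n)^2\le Cp^2 .
\end{equation}
Let $\zeta_j:=\mathbf 1\{\upsilon_j\le p(1+\overline W_j)\}$, where the $\upsilon_j$ are independent, uniform on $[0,1]$, and independent of the sample. For $k\in I_j$, set $h_k:=t$ if $\zeta_j=1$ and $h_k:=H$ otherwise. Then $V(\h)\le2DM^6\log(M^2)\le V_n$. So the infimum in the definition of $\Delta_n$ is at most $\ell(\h)$.

\smallskip\noindent\textbf{Step 3.} Let $J:=K_t-K_H$, $Y_j:=\sum_{k\in I_j}J\ast\nu_k$ and $\pi:=n^{-1}\sum_jm_j\zeta_j$. Then
\[
\widehat f_{n,\h}-f=(K_H\ast f_0-f_0)+(K_t\ast z-z)+Z_{(H,\dots,H)}+\pi J\ast f+\Big(\frac1n\sum_j\zeta_jY_j-J\ast z\Big).
\]
The first term has squared norm at most $CH^{2\beta}$. The second has squared norm at most $Ct^2\|z'\|_2^2\le CD/(M^2n)$. The third has expected squared norm at most $CD/(Mn)$. For the fourth, $\E\pi^2\le\E\pi\le2p$ and $\|J\ast f\|_2^2\le C(H^{2\beta}+D/n)$.

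In the last term, the variables $\zeta_jY_j$ are independent. Its integrated variance is at most
\[
\frac{2p}{n^2}\sum_j\E\|Y_j\|_2^2\le\frac{Cp}{nt}=\frac{CD}{Mn}.
\]
Since $\E Y_j=0$ and $\E(W_jY_j)=p^{-1}m_jJ\ast z$, its expectation is
\[
\frac pn\sum_j\E[(\overline W_j-W_j)Y_j].
\]
Now $|\overline W_j-W_j|\le W_j^2$, and $\E\langle Y_j,\varphi\rangle^2\le Cm$ whenever $\|\varphi\|_2=1$. By the Cauchy-Schwarz inequality and (\ref{W4}), the squared norm of this expectation is at most $Cp^4/m\le CpD/n$. Altogether,
\[
\E\ell(\h)\le C\left(\frac D{Mn}+\left(\frac MD\right)^{2\beta}\right).
\]
Choose $M$ so that $AC/M\le c_0/4$. The assumption on $V_n$ gives $(M/D)^{2\beta}=o(D/n)$. Hence $\Delta_n(A,V_n)\ge c_0D/(2n)$ for large $n$. \qed

\subsection{Proof of Proposition \ref{gain}}
Let $f_0$ be the Fej\'er density, whose Fourier transform is supported in $[-1,1]$. Put $\omega_0:=4$ and $\omega_j:=e^{\omega_{j-1}}$, and consider the bounded density
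\[
f(x):=f_0(x)\Big(1+\sum_{j\ge1}\frac{\cos(\omega_jx)}{\log\omega_j}\Big).
\]
Write $\omega=\omega_j$ and $E:=\|f_0\|_2^2/(2\log^2\omega)$, and let $j\to\infty$. In Plancherel's formula, separate the frequencies near $\pm\omega$ from the lower and higher ones. By (\ref{doubling}), uniformly in $\h$,
\[
B(\h)=(1+o(1))E\Big(\frac1n\sum_{k=1}^n(1-e^{-h_k^2\omega^2/2})\Big)^2+B',
\]
where $0\le B'\le C((\max_kh_k\log\omega)^4+\omega^{-2})$.

First take $n=\lceil\omega^{4/3}\rceil$. The constant bandwidth $n^{-4/5}$ shows that $\mathcal R_n\le Cn^{-1/5}$. Let $h_k=k^{-\gamma}$. If $\gamma\ge0.82$, then $v(\h)\ge cn^{-0.18}$. If $\gamma<0.82$, then $h_k\omega\ge1$ for $k\le n^{0.914}$, so $B(\h)\ge cn^{-0.172}/\log^2n$. In both cases $\E\ell(\h)\ge cn^{-0.18}$ for large $j$, which proves the first claim.

Next, let $a:=\max_{s>0}s(2e^{-s^2/2}-e^{-s^2})$. The maximum is attained, so $a<\max_s2se^{-s^2/2}=2e^{-1/2}$. Take $n=\lceil\|K\|_2^2\omega/(aE)\rceil$. Uniformly in $s>0$, the constant bandwidth $s/\omega$ has risk at least
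\[
(1-o(1))E\left((1-e^{-s^2/2})^2+\frac as\right)\ge(1-o(1))E .
\]
Now give the bandwidth $1/\omega$ to $\lfloor pn\rfloor$ observations and $S/\omega$ to the others, with $p$ and $S$ fixed. The risk divided by $E$ has a limit as $j\to\infty$. As $S\to\infty$, this limit tends to $(1-pe^{-1/2})^2+ap$, which is less than $1$ for small $p>0$. This proves the second claim. \qed

\subsection{Proof of Proposition \ref{stream}}
By the equality case in (\ref{KKT}), $\mu^\circ$ is carried by the set of $t\in[\hmin,\infty]$ such that $\|K\|_2^2/(nt)\le2R^\circ$. Let $Q$ be a nonincreasing map from $(0,1]$ into this set, with distribution $\mu^\circ$ under Lebesgue measure. On the block with last index $j$, let $h_k$ be the largest element of $\mathcal G$ not exceeding $Q(j/n)$.

Then $\h\in\mathcal H_n^\delta$, and for $u\in((k-1)/n,k/n]$,
\[
h_k\le Q(u)\quad\text{and}\quad\frac1{h_k}\le1+\frac{1+\delta}{Q((u+s_n/n)\wedge1)} .
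\]
Since $K^*$ is nonincreasing on $\mathbb R_+$, the first inequality gives $B(\h)\le B^\circ$. Integrating the second gives
\[
v(\h)\le\frac Cn+(1+\delta)\left(R^\circ-B^\circ+\frac{2s_n}nR^\circ\right).
\]
We conclude with $s_n/n\le\delta+1/n$, $R^\circ\le\|f\|_2^2$ and (\ref{Rcirc}). \qed

\end{document}
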